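\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=MidnightBlue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Y}{\mathcal Y}
\newcommand{\DeltaY}{\Delta_{\Y}}
\newcommand{\Int}[1]{\Delta^{\circ}_{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bayes}{\mathcal B}
\newcommand{\Vopt}{\mathcal V^{\star}}

\title{Cube-Free Median Metrics Characterize Full-Support\\
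Fisher Consistency of the Structured SVM:\\
All Losses, All Supports, and Optimal Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei and Luo showed that the structured support vector machine with argmax decoding is Fisher consistent at full-support distributions for every tree metric, but not for $K_{2,3}$ or the Hamming cube.
We determine all losses with this property.
For a finite loss matrix that vanishes exactly on the diagonal, symmetric or not, full-support consistency holds if and only if the loss is a cube-free median metric.
Among metrics in which every triple has a common geodesic point, scaled copies of $K_{2,3}$ and weighted cubes are therefore the only obstructions.
We extend the classification to every prescribed support, which identifies exactly the faces of the probability simplex on which argmax can fail.
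We also give an explicit decoder for cube-free median metrics whose excess task risk is at most the excess surrogate risk at every distribution.
The constant one is optimal, and no other median metric admits a consistent decoder.
Finally, under the common-geodesic condition, the smallest full-support counterexample with a unique Bayes output has six outputs.
These results answer the three questions posed by Fei and Luo.
\end{abstract}

\section{Introduction}

Given a finite output set $\Y$ and a task loss $L$, the structured support vector machine (SSVM) \citep{crammer,taskar,tsochantaridis} fits a score vector $v\in\R^{\Y}$ by minimizing
\begin{equation}
  S_M(v,y)=\max_{w\in\Y}\bigl\{L(y,w)+v_w\bigr\}-v_y
  \label{eq:ssvm}
\end{equation}
and then predicts an output of largest score.
The method is Fisher consistent at a label distribution if every minimizer of the expected surrogate leads to a Bayes prediction.

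Nowak-Vila, Rudi, and Bach \citep[Theorem~2.1]{nowak} proved that a symmetric loss can be consistent at all distributions only if it is a metric in which any three outputs have a common geodesic point.
Fei and Luo \citep{feiluo} showed that this condition is too weak, and they settled the case of trees.
A weighted tree is consistent on the whole simplex exactly when it is a path, while all weighted trees are consistent at full-support distributions.
They also proved full-support consistency for four-point rectangles, and disproved it for $K_{m,n}$ with $2\le m<n$ and for the three-dimensional Hamming cube.
Their paper ends by asking for a classification beyond trees, for the size of the smallest full-support counterexample with a unique Bayes output, and for an explicit calibrated decoder for tree and median-type metrics.

We answer these questions using one geometric property.
Suppose $m$ is a common geodesic point of $x,y,z$.
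The property requires that every further output reach at least one of $x,y,z$ along a geodesic through $m$.
It singles out the \emph{cube-free median metrics}, which include weighted trees, two-dimensional grids, and products of two weighted trees.
When it holds, it gives a short proof of an excess-risk inequality.
When it fails, it gives an optimal score vector all of whose maximizers are wrong.

The results are as follows.
\begin{enumerate}[leftmargin=2.2em]
  \item For an arbitrary finite loss, argmax is consistent at all full-support distributions if and only if the loss is a cube-free median metric (Theorem~\ref{thm:main}). No tie-breaking rule enlarges this class. Within the class, the excess task risk is at most $1/\min_yq_y$ times the excess surrogate risk.
  \item For an arbitrary loss and an arbitrary set $U\subseteq\Y$, we give a necessary and sufficient condition for consistency at all distributions with support $U$ (Theorem~\ref{thm:faces}). Both tree theorems of \citep{feiluo} are special cases.
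  \item Under the common-geodesic condition, a full-support counterexample with a unique Bayes output needs six outputs, and six suffice (Theorem~\ref{thm:six}).
  \item For cube-free median metrics, predicting the output with the \emph{smallest loss-augmented value} is consistent on the whole simplex. A refinement of this rule attains the best possible excess-risk constant, which is one for every such metric (Theorems~\ref{thm:center} and~\ref{thm:optimal}). For all other median metrics, every decoder is inconsistent.
\end{enumerate}

\paragraph{Related work.}
The closest work is \citep{feiluo}, and we follow it and \citep{nowak} in certifying optimality by self-couplings.
Inconsistency for the multiclass zero--one loss is due to Liu \citep{liu}.
Polyhedral embeddings always admit a calibrated link \citep{finocchiaro}, and calibrated polyhedral surrogates satisfy a linear regret bound with a loss-dependent constant \citep{frongillo}.
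Section~\ref{sec:decoders} supplies concrete links for the SSVM and the optimal constant.
Different surrogates, designed for the tree-distance loss, are analyzed in \citep{ramaswamy}.

The geometry of median and modular graphs is classical; see the survey \citep{survey}, and \citep{barthelemy} for the description of medians by majority rule.
The Bayes-risk identity $H_M=2H_L$ that appears below is a fractional form of the \emph{pairing property} of location theory.
That property is known for trees \citep{gerstel}, cube-free median graphs \citep{mcmorris}, and $K_{2,n}$; see \citep{beneteau,chakraborty} for recent accounts.
We recover the identity along the way and do not claim it as new.
It does not decide argmax consistency, as $K_{2,3}$ shows.
The tightening step in our optimal decoder comes from the tight span of Isbell and Dress \citep{isbell,dress}.

\section{Setting and duality identities}

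Let $k=|\Y|\ge2$.
A \emph{loss} is a map $L:\Y\times\Y\to\R_{\ge0}$ with $L(y,z)=0$ if and only if $y=z$.
Its first argument is the observed output and its second is the prediction.
Neither symmetry nor the triangle inequality is assumed.
For $q$ in the probability simplex $\DeltaY$, put
\[
  R_q(v)=\sum_yq_yS_M(v,y),\qquad \ell_q(z)=\sum_yq_yL(y,z).
\]
As in \citep{feiluo}, the minimum values are $H_M(q)$ and $H_L(q)$, and the sets of minimizers are $\Vopt(q)$ and $\Bayes(q)$.
We write $e_x$ for the point mass at $x$, $q^{xy}=(e_x+e_y)/2$, and $\Int U$ for the set of distributions whose support is exactly $U$.

A \emph{decoder} assigns a nonempty set $D(v)\subseteq\Y$ to every score vector.
It is \emph{consistent on} $\mathcal Q\subseteq\DeltaY$ if
\[
  D(v)\subseteq\Bayes(q)\qquad\text{for all }q\in\mathcal Q\text{ and }v\in\Vopt(q).
\]
The argmax decoder is $D(v)=\argmax_yv_y$.
A \emph{tie-breaking rule} is a decoder that selects one element of this set for each $v$.

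Three quantities are used throughout:
\begin{align*}
  h_v(x)&=\max_w\{L(x,w)+v_w\} &&\text{(loss-augmented value)},\\
  s_v(x,y)&=h_v(x)-L(x,y)-v_y\ \ge0 &&\text{(slack)},\\
  \delta_z(x,y)&=\tfrac12\bigl(L(x,z)+L(y,z)-L(x,y)\bigr) &&\text{(detour)}.
\end{align*}
In this notation $S_M(v,x)=h_v(x)-v_x$.

\subsection{Cube-free median metrics}

In this subsection $L$ is a metric.
The interval $I(x,y)$ is the set of $z$ with $\delta_z(x,y)=0$.
A \emph{common geodesic point} of $x,y,z$ is a point $m\in I(x,y)\cap I(x,z)\cap I(y,z)$.
Any such point satisfies
\begin{equation}
  L(z,m)=\delta_z(x,y).
  \label{eq:gromov}
\end{equation}
The metric is \emph{modular} if every triple has a common geodesic point, and \emph{median} if this point is always unique.

A \emph{weighted $n$-cube} is the set $\{0,1\}^n$ with distance $\sum_ia_i|x_i-y_i|$, where all $a_i>0$.
For $n=2$ we call it a weighted rectangle.
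A median metric is \emph{cube-free} if no subspace is isometric to a weighted $3$-cube.
A \emph{scaled $K_{2,3}$} is a positive multiple of the graph metric of $K_{2,3}$.

Distinct points $a,b$ are \emph{adjacent} if $I(a,b)=\{a,b\}$.
The \emph{directions} from $m$ to $x$ form the set
\[
  N_m(x)=\{p\in I(m,x):p\text{ is adjacent to }m\}.
\]
Thus $N_m(m)=\varnothing$, and $N_m(p)=\{p\}$ when $p$ is adjacent to $m$.
The facts in this subsection are familiar for graphs; we give the weighted versions that we need.

\begin{lemma}[Shared directions]
\label{lem:directions}
Let $L$ be modular.
If $p\in N_m(x)\cap N_m(y)$, then $\delta_m(x,y)\ge L(m,p)$.
Moreover, $m\in I(x,y)$ if and only if $N_m(x)\cap N_m(y)=\varnothing$.
\end{lemma}

\begin{proof}
For a shared direction $p$ we have $L(x,y)\le L(x,p)+L(y,p)=L(x,m)+L(y,m)-2L(m,p)$.
This proves the first claim and shows that $m\notin I(x,y)$.
Conversely, if $m\notin I(x,y)$, a common geodesic point $u$ of $m,x,y$ differs from $m$.
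Let $p$ be a point of $I(m,u)\setminus\{m\}$ nearest to $m$.
By the triangle inequality, $a\in I(m,b)$ implies $I(m,a)\subseteq I(m,b)$.
Hence $p$ is adjacent to $m$ and lies in $I(m,x)\cap I(m,y)$.
\end{proof}

Every median metric space embeds isometrically in an $L^1$ space \citep[Theorem~1.1(3)]{cdh}, and every finite $L^1$ metric is a nonnegative combination of cut semimetrics \citep[Chapter~4]{deza}.
Take one coordinate for each bipartition of positive weight.
This identifies a finite median metric space $U$ with a subset of a weighted $n$-cube whose coordinates induce \emph{distinct nontrivial} bipartitions of $U$.
We call this a \emph{Hamming representation}.

\begin{lemma}[Hamming representations]
\label{lem:hamming}
In a Hamming representation of $U$:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
  \item $U$ is closed under the coordinate-wise majority $\maj(x,y,z)$;
  \item two points are adjacent in $U$ if and only if they differ in exactly one coordinate;
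  \item if $u\in\{0,1\}^n$ and the sets $U_i=\{x\in U:x_i=u_i\}$ intersect pairwise, then $u\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The majority is the only common geodesic point of a triple in the cube, which gives (i).
Suppose $a,b$ are adjacent and differ in two coordinates $i,j$.
Every $x\in U$ has $\maj(a,b,x)\in\{a,b\}$, so $(x_i,x_j)$ equals $(a_i,a_j)$ or $(b_i,b_j)$.
Then $i$ and $j$ induce the same bipartition, a contradiction.
The converse in (ii) is immediate.

For (iii), we show by induction on $|J|$ that some point of $U$ agrees with $u$ on the coordinate set $J$.
This holds for $|J|\le2$.
Otherwise choose three elements $j\in J$, and for each a point agreeing with $u$ on $J\setminus\{j\}$.
The majority of these three points agrees with $u$ on $J$.
\end{proof}

\begin{proposition}[Equivalent descriptions]
\label{prop:geometry}
For a finite modular metric, the following are equivalent.
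\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
  \item It is a cube-free median metric.
  \item $|N_m(w)|\le2$ for all $m,w$.
  \item If $m$ is a common geodesic point of $x,y,z$, then $m\in I(w,x)\cup I(w,y)\cup I(w,z)$ for every $w$.
  \item No subspace is a scaled $K_{2,3}$ or a weighted $3$-cube.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b).
Take a Hamming representation, view its points as sets of coordinates, and flip coordinates so that $m=\varnothing$.
Three distinct directions $p_1,p_2,p_3\in N_m(w)$ would be singletons contained in $w$.
Then $\maj(p_i,p_j,w)=p_i\cup p_j$ and $\maj(p_1\cup p_2,p_3,w)=p_1\cup p_2\cup p_3$.
So the space would contain a three-dimensional face of the cube.

(b)$\Rightarrow$(c).
By Lemma~\ref{lem:directions}, the sets $N_m(x),N_m(y),N_m(z)$ are pairwise disjoint.
Hence $N_m(w)$ misses one of them, and the same lemma gives (c).

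(c)$\Rightarrow$(d).
In $K_{2,3}$, condition (c) fails when $\{m,w\}$ and $\{x,y,z\}$ are the two parts.
In a weighted $3$-cube it fails for $m=000$, $w=111$, and the triple $100,010,001$.

(d)$\Rightarrow$(a).
Only uniqueness needs proof.
Suppose $a\ne a'$ are common geodesic points of $y_1,y_2,y_3$, and put $c=L(a,a')/2$.
By \eqref{eq:gromov}, $L(y_i,a)=L(y_i,a')$.
A common geodesic point $b_i$ of $a,a',y_i$ is therefore at distance $c$ from both $a$ and $a'$.
For $i\ne j$,
\[
  2c\ge L(b_i,b_j)\ge L(y_i,y_j)-L(y_i,b_i)-L(y_j,b_j)=2c.
\]
Thus $\{a,a',b_1,b_2,b_3\}$ is a scaled $K_{2,3}$.
\end{proof}

By a \emph{tree metric} we mean the path metric of a positively weighted tree with vertex set $\Y$.
It satisfies $|N_m(w)|\le1$.
On a product of two trees with the sum metric, each factor contributes at most one direction, so (b) holds there too.

\subsection{Self-couplings and slack}

We return to an arbitrary loss.
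A \emph{self-coupling} of $q$ is a matrix $\Pi\ge0$ with both marginals equal to $q$, and its value is $\langle\Pi,L\rangle=\sum_{x,y}\Pi_{xy}L(x,y)$.
The duality statement below is from \citep{nowak}; see also \citep[Proposition~2.1]{feiluo}.

\begin{proposition}[Duality identities]
\label{prop:dual}
The minimum $H_M(q)$ is attained and equals the largest value of a self-coupling of $q$.
For every self-coupling $\Pi$ of $q$, every $v$, and every $z$,
\begin{align}
  R_q(v)-\langle\Pi,L\rangle&=\sum_{x,y}\Pi_{xy}\,s_v(x,y),
  \label{eq:slack}\\
  \ell_q(z)-\tfrac12\langle\Pi,L\rangle&=\sum_{x,y}\Pi_{xy}\,\delta_z(x,y).
  \label{eq:detour}
\end{align}
In particular, $H_M\le2H_L$ when $L$ is a metric.
\end{proposition}

\begin{proof}
The number $H_M(q)$ is the value of the linear program
\begin{equation}
  \min_{\xi,v}\ \sum_xq_x\xi_x
  \quad\text{subject to}\quad
  \xi_x+v_x-v_y\ge L(x,y)\quad(x,y\in\Y).
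  \label{eq:lp}
\end{equation}
Its dual maximizes $\langle\Pi,L\rangle$ over self-couplings of $q$, and both programs are feasible.
The two identities follow by expanding $s_v$ and $\delta_z$ and using the marginals of $\Pi$.
For a metric, $\delta_z\ge0$.
\end{proof}

\begin{lemma}[Certificates from pairs]
\label{lem:certificate}
Let $E\subseteq\Y\times\Y$ be nonempty and symmetric, and let $q$ be the marginal of the uniform distribution on $E$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
  \item If $s_v=0$ on $E$, then $v\in\Vopt(q)$.
  \item Suppose that $\delta_z\ge0$ on $E$ for every $z$, and that $\delta_m=0$ on $E$ for some $m$. Then $\Bayes(q)=\{z:\delta_z=0\text{ on }E\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:slack} and \eqref{eq:detour} to the uniform distribution on $E$.
\end{proof}

\begin{lemma}[Flat mixtures]
\label{lem:mixture}
Let $q=\sum_i\lambda_iq^i$ be a convex combination with all $\lambda_i>0$.
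If $H_M(q)=\sum_i\lambda_iH_M(q^i)$, then $\Vopt(q)\subseteq\Vopt(q^i)$ for every $i$.
\end{lemma}

\begin{proof}
For $v\in\Vopt(q)$, the nonnegative terms $\lambda_i\bigl(R_{q^i}(v)-H_M(q^i)\bigr)$ sum to zero.
\end{proof}

\section{A complete classification at full support}

We first reduce from arbitrary losses to modular metrics.
We then show that three directions from one output to another force inconsistency, and that nothing else does.

\subsection{Reduction to modular metrics}

The next result strengthens \citep[Theorem~2.1]{nowak}, whose proof also compares the linear pieces of the two Bayes risks.
Here symmetry is part of the conclusion, and consistency is assumed only at full support.

\begin{proposition}[Necessary conditions for any decoder]
\label{prop:necessary}
If some decoder is consistent on $\Int\Y$, then $L$ is a modular metric and $H_M=2H_L$.
\end{proposition}

\begin{proof}
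We first prove the following claim: in the situation of Lemma~\ref{lem:mixture}, the distributions $q^i$ have a common Bayes output.

The feasible polyhedron of \eqref{eq:lp} does not depend on $q$.
Choosing a point in each nonempty face gives a finite set $V$ of score vectors with $H_M(p)=\min_{v\in V}R_p(v)$ for all $p\in\DeltaY$.
The polytopes $\Gamma_v=\{p:v\in\Vopt(p)\}$, $v\in V$, cover $\DeltaY$.
The full-dimensional ones already cover it, since their union is closed and dense.
Choose a full-dimensional $\Gamma_v$ containing $q$, and let $z\in D(v)$, where $D$ is the consistent decoder.
Full-support distributions are dense in $\Gamma_v$, so by continuity $z$ is Bayes throughout $\Gamma_v$.
By Lemma~\ref{lem:mixture}, every $q^i$ lies in $\Gamma_v$.
This proves the claim.

For $x\ne y$ and $0\le t\le1/2$, Proposition~\ref{prop:dual} gives
\[
  H_M\bigl((1-t)e_x+te_y\bigr)=t\bigl(L(x,y)+L(y,x)\bigr).
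\]
So $e_x$ and $q^{xy}$ have a common Bayes output, which must be $x$.
Likewise $y\in\Bayes(q^{xy})$.
Therefore $L(y,x)=L(x,y)\le L(x,z)+L(y,z)$ for all $z$, and $L$ is a metric.
It follows that $H_M(q^{xy})=L(x,y)$ and $\Bayes(q^{xy})=I(x,y)$, also when $x=y$.

Now let $\Pi$ be an optimal self-coupling of any $q$.
Then $q=\sum\Pi_{xy}q^{xy}$ and $H_M(q)=\sum\Pi_{xy}H_M(q^{xy})$.
By the claim, some $m$ lies in $I(x,y)$ whenever $\Pi_{xy}>0$.
Identity \eqref{eq:detour} gives $2\ell_q(m)=H_M(q)$, so $H_M(q)=2H_L(q)$.

Finally, let $q$ be uniform on three distinct outputs $x,y,z$.
Put $r_x=\delta_x(y,z)$, and define $r_y,r_z$ in the same way.
For $a,b$ in the triple, $L(a,b)\le r_a+r_b$, with equality when $a\ne b$.
Hence every self-coupling has value at most $\frac23(r_x+r_y+r_z)$, and the cycle $x\to y\to z\to x$ attains this value.
The point $m$ obtained from this optimal coupling is a common geodesic point.
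\end{proof}

\subsection{The three-direction obstruction}

A counterexample on a subspace does not directly give a full-support counterexample on $\Y$, because every other output must also receive mass.
The following construction treats all outputs at once.

\begin{theorem}[Three-direction obstruction]
\label{thm:obstruction}
Let $L$ be a modular metric that is not a cube-free median metric.
Then there are $q\in\Int\Y$ and $v\in\Vopt(q)$ with $\argmax v\cap\Bayes(q)=\varnothing$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:geometry}, there are $m,w$ such that $P=N_m(w)$ has at least three elements.
Put $c=\min_{p\in P}L(m,p)$, and partition $\Y$ into
\[
  A=\{x:N_m(x)\cap P=\varnothing\},\qquad
  B=\{x:P\subseteq N_m(x)\},\qquad
  G=\Y\setminus(A\cup B).
\]
Then $m\in A$, $w\in B$, and $P\subseteq G$.
Define
\[
  v_x=-L(m,x)-2c\,\one_A(x),\qquad
  \tilde h(x)=L(m,x)-2c\,\one_B(x).
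\]
For all $x,y$,
\begin{equation}
  \tilde h(x)-L(x,y)-v_y=2\delta_m(x,y)-2c\,\one_B(x)+2c\,\one_A(y).
  \label{eq:obstruction}
\end{equation}
The right side could be negative only if $x\in B$ and $y\notin A$.
In that case $N_m(x)\cap N_m(y)$ contains a point of $P$, so $\delta_m(x,y)\ge c$ by Lemma~\ref{lem:directions}.
Thus \eqref{eq:obstruction} is always nonnegative, which means that $h_v\le\tilde h$.

Let
\[
  E=\bigl\{(x,y)\in(A\times B)\cup(B\times A)\cup(G\times G):m\in I(x,y)\bigr\}.
\]
Expression \eqref{eq:obstruction} vanishes on $E$ and is an upper bound for $s_v$, so $s_v=0$ on $E$.
By Lemma~\ref{lem:directions}, every output occurs in a pair of $E$.
Indeed, $x\in A$ is paired with $w$, $x\in B$ is paired with $m$, and $x\in G$ is paired with any $p\in P\setminus N_m(x)$.
Lemma~\ref{lem:certificate} now gives $q\in\Int\Y$ with
\[
  v\in\Vopt(q),\qquad \Bayes(q)=\bigcap_{(x,y)\in E}I(x,y).
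\]

It remains to locate the maximizers.
On $A$ we have $v_x\le-2c$.
If $x\notin A$, some $p\in P$ lies in $I(m,x)$, and $v_x=-L(m,p)-L(p,x)\le-c$.
Hence $\argmax v=\{p\in P:L(m,p)=c\}$.
Given $p\in P$, choose two further distinct points $p',p''\in P$.
Then $(p',p'')\in E$, and $m$ is a common geodesic point of $p,p',p''$.
By \eqref{eq:gromov}, $\delta_p(p',p'')=L(m,p)>0$, so $p\notin\Bayes(q)$.
\end{proof}

On $K_{2,3}$, the vector $v$ agrees with the one in \citep{feiluo} up to an additive constant.

\subsection{Cube-free median metrics are consistent}

We bound the detour of an output by the slack of a score vector, one pair at a time.

\begin{theorem}[Comparison inequality]
\label{thm:comparison}
Let $L$ be a cube-free median metric.
Then $H_M=2H_L$, and for all $q\in\DeltaY$, $u\in\R^\Y$, and $z\in\Y$,
\begin{equation}
  \ell_q(z)-H_L(q)\le\Bigl(h_u(z)-\min_yh_u(y)\Bigr)+2\bigl(R_q(u)-H_M(q)\bigr).
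  \label{eq:comparison}
\end{equation}
The factor $2$ can be replaced by $1$ if $L$ is a tree metric or if $s_u$ is symmetric.
\end{theorem}

\begin{proof}
Put $\eta=h_u(z)-\min_yh_u(y)$.
We claim that, for all $x,y$,
\begin{equation}
  \delta_z(x,y)\le\eta+\max\{s_u(x,y),s_u(y,x)\}.
  \label{eq:pair}
\end{equation}
Let $m$ be the common geodesic point of $x,y,z$, and put $d=L(z,m)=\delta_z(x,y)$.
Choose $w$ with $h_u(m)=L(m,w)+u_w$.
By Proposition~\ref{prop:geometry}(c), $m\in I(w,t)$ for some $t\in\{x,y,z\}$.
For any such $t$,
\[
  h_u(t)\ge L(t,w)+u_w=L(t,m)+h_u(m).
\]
If $t=z$, this gives $d\le\eta$.
If $t=x$, combine it with $u_y\le h_u(z)-L(z,y)=h_u(z)-d-L(m,y)$ to get
\begin{align*}
  s_u(x,y)&\ge L(x,m)+h_u(m)-L(x,y)-h_u(z)+d+L(m,y)\\
  &=d+h_u(m)-h_u(z)\ \ge\ d-\eta.
\end{align*}
If $t=y$, the same calculation gives $s_u(y,x)\ge d-\eta$.
This proves \eqref{eq:pair}.

Let $\Pi$ be an optimal self-coupling of $q$.
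Averaging with the transpose, we may take it symmetric.
Bound the maximum in \eqref{eq:pair} by the sum of the two slacks, and integrate against $\Pi$.
By \eqref{eq:slack} and \eqref{eq:detour},
\[
  \ell_q(z)-\tfrac12H_M(q)\le\eta+2\bigl(R_q(u)-H_M(q)\bigr).
\]
Taking $u\in\Vopt(q)$ and $z\in\argmin h_u$ gives $2H_L(q)\le H_M(q)$.
Hence $H_M=2H_L$, and \eqref{eq:comparison} follows.

If $s_u$ is symmetric, the maximum in \eqref{eq:pair} equals the average of the two slacks, which removes the factor $2$.
In a tree, $|N_m(w)|\le1$, so by Lemma~\ref{lem:directions} at least two of the three choices of $t$ are available.
Either $t=z$ is available, or both $t=x$ and $t=y$ are.
In both cases \eqref{eq:pair} holds with the average in place of the maximum.
\end{proof}

The inequality concerns minimizers of $h_u$.
To pass to maximizers of a score vector, we apply loss augmentation twice.

\begin{lemma}[Conjugate scores]
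\label{lem:conjugate}
Let $L$ be symmetric, let $v\in\R^\Y$, and put $u=-h_v$ and $\rho=-v-h_u$.
Then $\rho\ge0$, and $R_q(v)-R_q(u)=\sum_yq_y\rho_y$ for every $q$.
\end{lemma}

\begin{proof}
For all $x,y$ we have $L(y,x)-h_v(x)\le-v_y$.
Maximizing over $x$ gives $h_u(y)\le-v_y$.
Moreover, $S_M(u,y)=h_u(y)+h_v(y)=S_M(v,y)-\rho_y$.
\end{proof}

\begin{theorem}[Full-support classification]
\label{thm:main}
For any loss $L$ on a finite set $\Y$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
  \item The argmax decoder is consistent on $\Int\Y$.
  \item Some tie-breaking rule is consistent on $\Int\Y$.
  \item $L$ is a cube-free median metric.
\end{enumerate}
When they hold, every $q\in\Int\Y$, $v\in\R^\Y$, and $z\in\argmax v$ satisfy
\begin{equation}
  \ell_q(z)-H_L(q)\le\frac{R_q(v)-H_M(q)}{q_{\min}},
  \qquad q_{\min}=\min_yq_y.
  \label{eq:argmax-bound}
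\end{equation}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).
If (ii) holds, then $L$ is a modular metric by Proposition~\ref{prop:necessary}, and Theorem~\ref{thm:obstruction} gives (iii).

Assume (iii).
It suffices to prove \eqref{eq:argmax-bound}, which implies (i).
Take $u$ and $\rho$ from Lemma~\ref{lem:conjugate}.
For every $y$,
\[
  h_u(z)\le-v_z\le-v_y=h_u(y)+\rho_y
  \le h_u(y)+\frac{R_q(v)-R_q(u)}{q_{\min}}.
\]
By Theorem~\ref{thm:comparison},
\[
  \ell_q(z)-H_L(q)\le\frac{R_q(v)-R_q(u)}{q_{\min}}+2\bigl(R_q(u)-H_M(q)\bigr).
\]
Since $k\ge2$, we have $2\le1/q_{\min}$, and \eqref{eq:argmax-bound} follows.
\end{proof}

The right side of \eqref{eq:argmax-bound} cannot be multiplied by any universal constant below one.
Take the unit star with $n\ge2$ leaves, the uniform distribution, and $v=0$.
The excess surrogate risk is $1/(n+1)=q_{\min}$, while each leaf maximizes $v$ and has excess task risk $(n-1)/(n+1)$.

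\section{A complete classification for every support}

When the support $U$ is a proper subset of $\Y$, an output of probability zero may receive the top score.
We now determine when this can produce a wrong prediction.

Suppose that $L$ restricts to a cube-free median metric on $U$, and compute adjacency inside $U$.
A \emph{cell} of $U$ is an adjacent pair or the vertex set of a four-cycle of adjacent pairs.
For a cell $C$, put
\[
  E_C=\{(x,y)\in U\times U:\delta_c(x,y)=0\text{ for all }c\in C\}.
\]
By Lemma~\ref{lem:hamming}(ii), the cells are the faces of dimension one or two of the Hamming representation that lie entirely in $U$.
Let $J$ be the set of coordinates that vary on $C$, let $d=\diam C$, and let $r(x)=\min_{c\in C}L(x,c)$.
For $x\in U$, let $x^*$ be the point of $C$ that differs from $x$ in every coordinate of $J$.
Comparing coordinates gives, for $x,y\in U$,
\begin{gather}
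  \max_{c\in C}L(x,c)=L(x,x^*)=r(x)+d,
  \label{eq:far}\\
  L(x,y)\le r(x)+d+r(y),\quad\text{with equality if and only if }(x,y)\in E_C.
  \label{eq:through}
\end{gather}
In particular, $(x,x^*)\in E_C$.
The same notation and formulas apply to a one-point set $C$, with $J=\varnothing$ and $d=0$.

\begin{theorem}[Classification on each face of the simplex]
\label{thm:faces}
Let $L$ be any loss and let $\varnothing\ne U\subseteq\Y$.
The argmax decoder is consistent on $\Int U$ if and only if the following three conditions hold.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
  \item The restriction of $L$ to $U$ is a cube-free median metric.
  \item $L(x,y)\le L(x,w)+L(y,w)$ for all $x,y\in U$ and $w\notin U$.
  \item If $C$ is a cell of $U$, $w\notin U$, and $L(x,w)\le\max_{c\in C}L(x,c)$ for all $x\in U$, then $\delta_w=0$ on $E_C$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $U=\{x\}$, the conditions hold trivially.
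Consistency also holds, since $S_M(v,x)=0$ makes $x$ the unique maximizer of $v$.
Assume $|U|\ge2$.
By Proposition~\ref{prop:dual}, the value of $H_M$ at a distribution supported in $U$ depends only on the restriction of $L$ to $U$.

\emph{Necessity.}
Let $q\in\Int U$, and take a surrogate minimizer for the problem with output set $U$.
Giving sufficiently negative scores to the other outputs produces an element of $\Vopt(q)$ with the same maximizers.
These maximizers are Bayes in $\Y$, hence also in $U$.
Theorem~\ref{thm:main} gives (F1).
We also obtain $H_L(q)=\min_{z\in U}\ell_q(z)$ on $\Int U$.
By continuity this holds at $q^{xy}$ for $x,y\in U$, where the right side is $L(x,y)/2$.
This gives (F2).

Let $C$ and $w$ satisfy the hypotheses of (F3).
Set $v_x=-r(x)$ on $U$, set $v_w=0$, and make all other scores sufficiently negative.
By \eqref{eq:far} and \eqref{eq:through}, $h_v(x)\le r(x)+d$ for $x\in U$, and so $s_v=0$ on $E_C$.
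Every point of $U$ occurs in a pair of $E_C$.
Lemma~\ref{lem:certificate}, with (F1) and (F2), gives $q\in\Int U$ such that $v\in\Vopt(q)$ and $\Bayes(q)=\{z:\delta_z=0\text{ on }E_C\}$.
Since $w$ maximizes $v$, condition (F3) follows.

\emph{Sufficiency.}
Let $q\in\Int U$, $v\in\Vopt(q)$, and $w\in\argmax v$.
Let $\Pi$ be an optimal self-coupling of $q$.
Theorem~\ref{thm:comparison}, applied to $U$, gives
\begin{equation}
  H_M(p)=2\min_{z\in U}\ell_p(z)\qquad\text{whenever }\supp p\subseteq U.
  \label{eq:restricted}
\end{equation}
By \eqref{eq:detour}, some $o\in U$ has $\delta_o=0$ on $\supp\Pi$.
Choose a Hamming representation of $U$ in which $o$ is the zero vector, and put $\pi_i=q\{x:x_i=1\}$.
No pair in $\supp\Pi$ has $x_i=y_i=1$, so $\Pi\{x_i\ne y_i\}=2\pi_i$ and $\pi_i\le1/2$.
Let $J=\{i:\pi_i=1/2\}$, and let $C$ be the face of the cube consisting of the vectors that vanish outside $J$.

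We check that $C\subseteq U$.
For $u\in C$, each set $U_i=\{x\in U:x_i=u_i\}$ has mass at least $1/2$.
If two of them were disjoint, they would partition $U$, because $\supp q=U$.
Two coordinates would then induce the same bipartition.
So the sets intersect pairwise, and $u\in U$ by Lemma~\ref{lem:hamming}(iii).
Cube-freeness now gives $|J|\le2$, so $C$ is a cell or equals $\{o\}$.
Every pair in $\supp\Pi$ differs in all coordinates of $J$ and has no coordinate with $x_i=y_i=1$.
Hence $\supp\Pi\subseteq E_C$.

Fix $x\in U$.
For small $t>0$, write $q=t\,q^{xx^*}+(1-t)q'$ with $q'\in\Int U$.
Under each of $q$, $q^{xx^*}$, and $q'$, a coordinate in $J$ equals one with probability exactly $1/2$.
If $t$ is small enough, every other coordinate equals one with probability at most $1/2$ under all three.
Thus $o$ attains the minimum in \eqref{eq:restricted} for all three distributions, and Lemma~\ref{lem:mixture} gives $v\in\Vopt(q^{xx^*})$.
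The coupling that exchanges $x$ and $x^*$ is optimal for $q^{xx^*}$, so $s_v(x,x^*)=0$ by \eqref{eq:slack}.
Therefore $L(x,w)+v_w\le L(x,x^*)+v_{x^*}$.
As $w$ maximizes $v$, we conclude that
\begin{equation}
  L(x,w)\le L(x,x^*)=\max_{c\in C}L(x,c)\qquad\text{for all }x\in U.
  \label{eq:close}
\end{equation}

If $w\in U$, then \eqref{eq:close} at $x=w^*$ reads $r(w)+d\le d$, so $w\in C$.
If $w\notin U$, then $C\ne\{o\}$, since otherwise \eqref{eq:close} would give $L(o,w)=0$; so (F3) applies.
In both cases $\delta_w=0$ on $E_C$, hence on $\supp\Pi$.
By (F1) and (F2), $\delta_z\ge0$ on $\supp\Pi$ for every $z\in\Y$.
Identity \eqref{eq:detour} shows that $w\in\Bayes(q)$.
\end{proof}

For metrics, condition (F3) reduces to a test on at most five points at a time.

\begin{corollary}[Metric losses]
\label{cor:metric-faces}
Let $L$ be a metric.
Argmax is consistent on $\Int U$ if and only if $U$ is a cube-free median subspace and, for every cell $C$ of $U$ and every $w\notin U$,
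\[
  \diam(C\cup\{w\})=\diam C
  \quad\Longrightarrow\quad
  w\in I(c,c^*)\ \text{ for all }c\in C.
\]
\end{corollary}

\begin{proof}
Condition (F2) is automatic.
Let $\hat x$ be the point of $C$ nearest to $x\in U$.
Then $L(x,w)\le r(x)+L(\hat x,w)$.
By \eqref{eq:far}, the hypothesis of (F3) therefore needs checking only for $x\in C$, where it says that $L(x,w)\le d$.
Each pair $(c,c^*)$ with $c\in C$ belongs to $E_C$.
Conversely, if $(x,y)\in E_C$, then $\hat y=\hat x^*$.
So $w\in I(\hat x,\hat x^*)$ implies $L(x,w)+L(y,w)\le r(x)+d+r(y)=L(x,y)$.
\end{proof}

Consistency on a proper face can depend on the edge weights, even in a tree.
Consider a star whose leaves $a,b,w$ are at distances $1,1,t$ from the center.
By the corollary, argmax is consistent on $\Int{\{a,b\}}$ exactly when $t>1$.

Requiring consistency on all faces gives a short list.
For symmetric losses, the necessity part below can also be obtained from \citep[Theorem~2.1]{nowak} and the tripod obstruction of \citep{feiluo}.
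The unit square was already noted as a positive example in \citep{nowak}.

\begin{corollary}[The whole simplex]
\label{cor:whole}
For an arbitrary loss, argmax is consistent on $\DeltaY$ if and only if $L$ is the metric of a weighted path or of a weighted rectangle.
\end{corollary}

\begin{proof}
Condition (F1) for $U=\Y$ makes $L$ a metric.
For $|U|=3$, it says that one point of each triple lies between the other two.
A finite metric space with this property is isometric to a subset of $\R$ or to a weighted rectangle \citep{menger,richmond}.

Conversely, every nonempty subspace of a path or rectangle is a path or the rectangle itself, so it is a cube-free median subspace.
If $C=\{a,b\}$ and $w\notin I(a,b)$, then $a\in I(w,b)$ or $b\in I(w,a)$, so adding $w$ increases the diameter.
A four-point cell occurs only when it is all of $\Y$.
Corollary~\ref{cor:metric-faces} therefore applies to every $U$.
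\end{proof}

\section{Sharp cardinality with a unique Bayes output}

The five-output counterexample of \citep{feiluo} has two Bayes outputs, and their full-support example with a unique Bayes output has eight outputs.
The classification leaves only one metric to examine below six.

\begin{theorem}[Six outputs]
\label{thm:six}
Let $L$ be modular with $k\le5$, and let $q\in\Int\Y$ have a unique Bayes output $z$.
Then $\argmax v=\{z\}$ for every $v\in\Vopt(q)$.
For the modular metric of $K_{3,3}$, there are $q\in\Int\Y$ with a unique Bayes output and $v\in\Vopt(q)$ with $\argmax v\cap\Bayes(q)=\varnothing$.
\end{theorem}

\begin{proof}
For the first claim, Theorem~\ref{thm:main} and Proposition~\ref{prop:geometry}(d) leave only a scaled $K_{2,3}$.
Rescale its edges to length one.
Let $\theta(y)$ be $q_y$ minus the mass of the other vertices in the part containing $y$.
Then $\ell_q(y)=1-\theta(y)$, so $z$ is the unique maximizer of $\theta$.
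The values of $\theta$ on the two-element part sum to zero, so uniqueness forces $\theta(z)>0$.

Let $P$ be the part containing $z$, and let $y$ be a heaviest vertex of the other part $P'$.
Put $t=\max\{0,\theta(y)\}$, so that $t<\theta(z)$.
The nonnegative measure $\mu=q|_{P'}-te_y$ has no atom larger than half its total mass.
Arrange its atoms as consecutive arcs of a circle and match antipodal points.
This gives a self-coupling of $\mu$ with zero diagonal.
Extend it to a self-coupling of $q$ by setting
\[
  \Pi_{yz}=\Pi_{zy}=t,\qquad
  \Pi_{xz}=\Pi_{zx}=q_x\quad(x\in P\setminus\{z\}),\qquad
  \Pi_{zz}=\theta(z)-t>0.
\]
We have $\delta_z=0$ on $\supp\Pi$, so $\langle\Pi,L\rangle=2\ell_q(z)\ge H_M(q)$ and $\Pi$ is optimal.
For $v\in\Vopt(q)$, identity \eqref{eq:slack} gives $s_v(z,z)=0$.
Hence $v_z\ge v_x+L(z,x)>v_x$ for all $x\ne z$.

Now let the parts of $K_{3,3}$ be $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$.
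This metric is modular: a triple meeting both parts lies on a geodesic, and the three vertices of one part have any vertex of the other as a common geodesic point.
Give mass $2/7$ to $a_1$ and $1/7$ to each other vertex.
Set $v_{a_i}=-1$ and $v_{b_i}=0$, so that $S_M(v,y)=2$ for all $y$.
Put mass $1/7$ on each of the seven arcs of
\[
  a_1\to a_2\to a_1,\qquad a_1\to a_3\to a_1,\qquad b_1\to b_2\to b_3\to b_1.
\]
This is a self-coupling of value $2$, so $v\in\Vopt(q)$.
The task risks are $\ell_q(a_1)=1$, $\ell_q(a_2)=\ell_q(a_3)=9/7$, and $\ell_q(b_i)=8/7$.
Thus $\Bayes(q)=\{a_1\}$, while $\argmax v=\{b_1,b_2,b_3\}$.
\end{proof}

\section{Decoders that repair the boundary}
\label{sec:decoders}

Apart from paths and rectangles, every cube-free median metric has a boundary face on which argmax fails.
This can be corrected without changing the surrogate.
Define the \emph{center decoder}
\[
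  D_{\mathrm c}(v)=\argmin_{y\in\Y}h_v(y)
  =\argmin_{y\in\Y}\ \max_{w\in\Y}\{L(y,w)+v_w\}.
\]
The inner maximum is the loss-augmented inference problem already solved in training.
In the four-output star of \citep{feiluo}, the offending vector has score $-1$ at the center and $0$ at the leaves.
There $h_v$ equals $1$ at the center and $2$ at the leaves, so $D_{\mathrm c}$ returns the Bayes output.

\begin{theorem}[Center decoder]
\label{thm:center}
For an arbitrary loss, $D_{\mathrm c}$ is consistent on $\DeltaY$ if and only if $L$ is a cube-free median metric.
In that case,
\[
  \ell_q(z)-H_L(q)\le2\bigl(R_q(v)-H_M(q)\bigr)
  \qquad\bigl(q\in\DeltaY,\ v\in\R^\Y,\ z\in D_{\mathrm c}(v)\bigr).
\]
The factor $2$ is attained on the unit square, and it can be replaced by $1$ for tree metrics.
\end{theorem}

\begin{proof}
The bounds, and hence sufficiency, follow from Theorem~\ref{thm:comparison}.
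Conversely, suppose $D_{\mathrm c}$ is consistent.
By Proposition~\ref{prop:necessary}, $L$ is a metric.
For $q\in\Int\Y$ and $v\in\Vopt(q)$, Lemma~\ref{lem:conjugate} shows that $u=-h_v$ is also optimal and that $h_u=-v$.
Hence $\argmax v=D_{\mathrm c}(u)\subseteq\Bayes(q)$, and Theorem~\ref{thm:main} applies.

On the unit square, let $v_{00}=1$ and let the other scores be zero.
Then $h_v(11)=3$ and $h_v=2$ elsewhere, so $10\in D_{\mathrm c}(v)$.
If $q$ is uniform on $\{00,01\}$, the excess surrogate risk is $1/2$ and the excess task risk of $10$ is $1$.
\end{proof}

One additional pass over the outputs removes the factor $2$.
Given $v$, start from $g(y)=\frac12S_M(v,y)$.
Visit the outputs once, in a fixed order, and at $y$ perform the update
\begin{equation}
  g(y)\leftarrow\max\Bigl\{0,\ \max_{x\ne y}\bigl(L(y,x)-g(x)\bigr)\Bigr\}.
  \label{eq:tighten}
\end{equation}
The \emph{tightened decoder} $D_{\mathrm t}(v)$ is the set of minimizers of the final function $g$.
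It takes $O(k^2)$ arithmetic operations.

\begin{theorem}[Optimal decoding]
\label{thm:optimal}
Let $L$ be a cube-free median metric.
Then
\[
  \ell_q(z)-H_L(q)\le R_q(v)-H_M(q)
  \qquad\bigl(q\in\DeltaY,\ v\in\R^\Y,\ z\in D_{\mathrm t}(v)\bigr).
\]
For each such $L$, no decoder satisfies this inequality with the right side multiplied by a constant smaller than one.
\end{theorem}

\begin{proof}
Initially, for all $x,y$, including $x=y$,
\[
  g(x)+g(y)-L(x,y)=\tfrac12\bigl(s_v(x,y)+s_v(y,x)\bigr)\ge0.
\]
Update \eqref{eq:tighten} lowers $g(y)$ to the least value that preserves these inequalities, so it makes one inequality involving $y$ tight.
Later updates preserve feasibility and do not increase $g$, so this inequality stays tight.
At the end, $g(y)=\max_x\{L(y,x)-g(x)\}$ for every $y$.

Put $u=-g$.
Then $h_u=g$, and $s_u(x,y)=g(x)+g(y)-L(x,y)$ is symmetric.
Also $S_M(u,y)=2g(y)\le S_M(v,y)$, so $R_q(u)\le R_q(v)$.
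Theorem~\ref{thm:comparison} with factor $1$ gives the stated bound.

For the lower bound, choose adjacent outputs $a,b$, for example a closest pair.
Put $v_x=-\min\{L(x,a),L(x,b)\}$.
Then $S_M(v,a)=S_M(v,b)=L(a,b)$.
Let $z$ be any output decoded from $v$.
The common geodesic point of $a,b,z$ is $a$ or $b$; say it is $a$.
At $q=e_b$ both Bayes risks vanish, and $\ell_q(z)=L(b,z)\ge L(a,b)=R_q(v)>0$.
\end{proof}

Since the constants do not depend on $q$, both bounds integrate over inputs to give the same inequalities between population excess risks.
Within median metrics, these results cover every case in which a repair is possible.

\begin{corollary}[Decodable median metrics]
\label{cor:median}
A finite median metric admits a consistent decoder, on $\Int\Y$ or on $\DeltaY$, if and only if it is cube-free.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:center}.
If the metric is not cube-free, it violates Proposition~\ref{prop:geometry}(b).
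The first part of that proof then shows that $\Y$ contains a three-dimensional face of its Hamming representation.
Let $W$ be the sum of the three coordinate weights, and let $q$ be uniform on the four even vertices of the face.
Each of the three coordinates equals one with probability $1/2$, so $H_L(q)\ge W/2$.
Any two even vertices agree in one of these coordinates, so every self-coupling has value below $W$.
Thus $H_M(q)<2H_L(q)$, and Proposition~\ref{prop:necessary} rules out every decoder.
\end{proof}

\section{Discussion}

Full-support consistency of the SSVM amounts to two requirements on the loss.
It must be a metric with common geodesic points, and there must be at most two directions from any output toward any other.
Trees have one direction and rectangles have two, while $K_{2,3}$ and the cube have three.
This accounts for all the full-support examples in \citep{feiluo}.
For a metric loss on a boundary face, the same requirements apply to the support, and the only new failures come from unobserved outputs close to one of its cells.

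Two limitations remain.
First, our decoders run in time polynomial in $|\Y|$, which can be exponential in the description of a structured output space.
We do not know when a small number of loss-augmented inference calls suffices.
Second, some non-median metrics, such as $K_{2,3}$, satisfy $H_M=2H_L$ and therefore admit a calibrated link by \citep{finocchiaro}.
Theorems~\ref{thm:main} and~\ref{thm:center} show that neither argmax nor the center decoder can serve as that link.
We have not determined the best excess-risk constant for those metrics.

\end{document}
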